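\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\title{Sharp polynomial convergence rates\\
for single--server systems\\ with state--dependent intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single--server system with measurable state--dependent intensities is considered. The service intensity is at least $C_0/(1+x)$, where $x$ is the elapsed service time. The arrival intensity is at most $\Lambda$ in a busy system and lies between two positive constants in an empty one. It is shown that $C_0>1+\Lambda$ implies convergence in total variation at the rate $t^{1-C_0}$. In this class neither the threshold nor the exponent can be improved, and the largest asymptotic constant is found. More generally, if the mean number of arrivals during a service begun with $n$ customers is at most $1-cn^{-\gamma}$ for large $n$, where $c>0$ and $0\le\gamma<\min(1,C_0-1)$, then the distance to stationarity is $O(t^{1-C_0/(1+\gamma)})$. This exponent is also sharp.
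\end{abstract}

\section{Introduction}

A natural generalisation of the queue $M/G/1$ lets the intensities $\lambda$ of arrivals and $h$ of service depend on the number $n$ of customers and on the elapsed service time $x$. Suppose that both are bounded, and that $\lambda\le\Lambda$ and $h\ge C_0/(1+x)$ while the server is busy. Veretennikov and Zverkina \cite[Theorem 2]{VZ}, extending \cite{V13} to discontinuous intensities, proved that the law at time $t$ approaches a stationary law $\mu$, with
\begin{equation}\label{old}
\|\mu_t^{n,x}-\mu\|\le C\,\frac{(1+n+x)^m}{(1+t)^{k+1}}
\qquad\text{if } k>1,\quad C_0>2^{k+1}(1+\Lambda2^k),
\end{equation}
for some $m>k$. This requires $C_0>4(1+2\Lambda)$, and the exponent $k+1$ stays below $\log_2C_0$.

In this paper (\ref{old}) is brought to its final form. It holds as soon as $C_0>1+\Lambda$, with
\[
m=k+1=C_0-1 .
\]
The threshold and both exponents are optimal in this class, and the best constant as $t\to\infty$ is computed. The function $h$ need only be locally bounded. The intensities may also depend on the time $y$ since the last arrival, provided that in the empty system $\lambda$ lies between two positive constants.

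This result is a special case of a theorem which also covers systems at or beyond the threshold. What matters is the mean number of arrivals during a service begun with $n$ customers. If it is at most $1-cn^{-\gamma}$ for large $n$, with $0\le\gamma<\min(1,C_0-1)$, then the distance is $O(t^{1-C_0/(1+\gamma)})$. The limit of the normalised distance is found when $\inf\lambda>0$ and three characteristics of the system converge at infinity. For $\gamma=1$ and $C_0>2$, under a condition on the drift and variance, the exponent results from a competition between long services and diffusive fluctuations of the queue.

The model with the variable $y$ is due to Veretennikov \cite{V16}, who gave a bound like (\ref{old}) for large enough $C_0$. Remark 1 of that paper suggests that the bound can be made independent of $y$, and that the arrival intensity in the empty system may be allowed to decay like $C_0'/(1+y)$. These two suggestions are confirmed by Corollaries \ref{cor1} and \ref{cor2}, respectively. Zverkina \cite[\S1.1]{Z} remarks without proof that general theory gives every exponent strictly below $C_0-1$ under a suitable relation between $\Lambda$ and $C_0$; for $GI/G/1$ such results are in \cite{Thor}. For classical queues with regularly varying service tails, the tail of the busy period is known from \cite{DT,Zw}, and exact convergence rates for the $M/G/1$ workload from \cite{AT}. Matching upper and lower bounds for storage processes are given in \cite{BMS}. The present model has dependent service times and need not be stochastically monotone. The new points are the endpoint exponent, the exact constant and the rates at critical load for this model.

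Dynkin's formula, the other subject of \cite{VZ}, is not needed, since the process is examined at departure times. Several ideas are borrowed. The drift conditions are of the type of Pakes \cite{Pakes} and Lamperti \cite{Lamp}, and the space--time Lyapunov function follows \cite{AIM}; here it is combined with a truncation of long services, which makes the endpoint accessible. For Markov chains, the diffusive index of Theorem \ref{thm2} is known from \cite{AIM,DKW}, and the boundary corresponding to $\gamma=C_0-1$ appears in \cite{GMPW}. That a long busy period comes from one early long service is the principle behind \cite{Zw}. Lemma \ref{ren} is a total variation version of a known renewal expansion \cite{Rog,Gou}, proved here with Lindvall's coupling \cite{Lind}, \cite[Ch.~VII]{Asm}.

Section 2 contains the setting and the results, and Section 3 five lemmas. Theorem \ref{thm1} is proved in Section 4, its corollaries in Section 5, and Theorems \ref{thm2} and \ref{thm3} in Sections 6 and 7.

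\section{The setting and main results}

\subsection{The model}

The process $X_t=(n_t,x_t,y_t)$ takes values in
\[
{\mathcal X}=\{(0,0,y):y\ge0\}\cup\{(n,x,y):n=1,2,\ldots,\ x,y\ge0\}.
\]
Between jumps $y$ grows at unit speed, and so does $x$ if $n\ge1$. An arrival $(n,x,y)\mapsto(n+1,x,0)$ has intensity $\lambda(n,x,y)$. For $n\ge1$, a departure $(n,x,y)\mapsto(n-1,0,y)$ has intensity $h(n,x,y)$. Both functions are nonnegative and Borel, and $h$ is bounded on bounded sets. Throughout the paper,
\begin{equation}\label{A1}
\Lambda:=\sup_{n\ge1,\,x,\,y}\lambda(n,x,y)<\infty,\qquad
h(n,x,y)\ge\frac{C_0}{1+x}\quad(n\ge1),\qquad C_0>1 .
\end{equation}
Unless stated otherwise, we also assume
\begin{equation}\label{A2}
0<\lambda_-\le\lambda(0,0,y)\le\lambda_+<\infty .
\end{equation}
Since $\lambda$ is bounded, this is a non-explosive piecewise deterministic Markov process \cite{Davis}. Its law at time $t$, given $X_0=X$, is denoted by $\mu_t^X$. The total variation norm $\|\cdot\|$ is normalised so that mutually singular probability measures are at distance 2. If the intensities do not depend on $y$, then $(n_t,x_t)$ is the process of \cite{VZ}, and all results below hold for this pair as well.

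For $n\ge1$, let $S$ be the time of the first departure and $A$ the number of arrivals before it. Write $P_{n,y}$ and $E_{n,y}$ when $X_0=(n,0,y)$, and put
\[
\rho(n,y)=E_{n,y}A,\qquad b(n,y)=E_{n,y}S,\qquad v(n,y)=E_{n,y}(A-1)^2 .
\]
All limits as $n\to\infty$, including upper and lower limits, are understood uniformly in $y$. Let $L(X)=1+n+x$.

\subsection{Stability and convergence rate}

The main assumption is that
\begin{equation}\label{drift}
\liminf_{n\to\infty}n^\gamma(1-\rho(n,y))\ge c
\quad\text{for some } c>0,\quad 0\le\gamma<\min(1,C_0-1).
\end{equation}
Fix finite numbers $b$ and $\ell$ such that
\begin{equation}\label{bl}
\limsup_{n\to\infty}b(n,y)\le b,\qquad
\limsup_{n,x\to\infty}\lambda(n,x,y)\le\ell .
\end{equation}
One can always take $b=1/(C_0-1)$ and $\ell=\Lambda$. We speak of the {\em regular case} if $\inf\lambda>0$ and the three limits in (\ref{drift}), (\ref{bl}) exist and equal $c$, $b$, $\ell$.

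\begin{thm}\label{thm1}
Let (\ref{A1})--(\ref{bl}) hold, and let $\beta=C_0/(1+\gamma)$. Then there is exactly one stationary distribution $\mu$, and for some $C$ and all $X$ and $t\ge0$,
\begin{equation}\label{est}
\|\mu_t^X-\mu\|\le C\left(\frac{L(X)^{1+\gamma}}{1+t}\right)^{\beta-1}.
\end{equation}
The limit $\theta=\lim_{u\to\infty}u^{C_0-1}\mu(x>u)$ exists. It satisfies $\theta\le\mu(n\ge1)$, with equality if $h\equiv C_0/(1+x)$. For every $X$,
\begin{equation}\label{exact}
\limsup_{t\to\infty}t^{\beta-1}\|\mu_t^X-\mu\|\le 2\theta\,\frac{C_0-1}{\beta-1}\,a^\beta,
\qquad a:=1(\gamma=0)+\frac{b\,\ell^{1+\gamma}}{(1+\gamma)c}.
\end{equation}
In the regular case the limit in (\ref{exact}) exists and equals the right-hand side.
\end{thm}

\begin{cor}\label{cor1}
Let (\ref{A1}), (\ref{A2}) hold and $C_0>1+\Lambda$. Then there is exactly one stationary distribution $\mu$, and
\begin{equation}\label{est0}
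\|\mu_t^X-\mu\|\le C\left(\frac{1+n+x}{1+t}\right)^{C_0-1},
\end{equation}
where $C$ depends only on $C_0,\Lambda,\lambda_-,\lambda_+$. Moreover,
\begin{equation}\label{const}
\limsup_{t\to\infty}t^{C_0-1}\|\mu_t^X-\mu\|\le
\frac{2\lambda_+}{\lambda_++C_0-1-\Lambda}
\left(\frac{C_0-1}{C_0-1-\Lambda}\right)^{C_0}.
\end{equation}
The limit exists and equals the right-hand side for the system
\begin{equation}\label{extr}
h\equiv\frac{C_0}{1+x},\quad \lambda\equiv\Lambda>0\quad(n\ge1),\qquad \lambda(0,0,y)\equiv\lambda_+ .
\end{equation}
\end{cor}

\begin{cor}\label{cor2}
Let (\ref{A1}) hold and $C_0>1+\Lambda$. Instead of (\ref{A2}), assume $C_0'/(1+y)\le\lambda(0,0,y)\le\lambda_+$ with $C_0'>1$. Then there is exactly one stationary distribution $\mu$. If $1<\beta\le\min(C_0,C_0')$ and $\beta<\max(C_0,C_0')$, then for some $C$,
\[
\|\mu_t^X-\mu\|\le C\left(\frac{1+n+x+y}{1+t}\right)^{\beta-1}.
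\]
\end{cor}

\begin{rem}
For $C_0\le1+\Lambda$ the system (\ref{extr}) has no stationary distribution, by Theorem \ref{thm3} below. The power of $1+n+x$ in (\ref{est0}) cannot be lowered either. Indeed, if (\ref{extr}) starts from $(1,t,0)$, then $x_t=2t$ with probability at least $2^{-C_0}$, so the distance at time $t$ is not small. For a numerical comparison take $\Lambda=1$ and $C_0=13$: the exponent in (\ref{old}) is below $2.07$, while in (\ref{est0}) it is $12$.
\end{rem}

\begin{rem}
The setting of \cite{VZ} formally allows $\lambda(0,0)=0$. Then the empty state is absorbing, and (\ref{est0}) for the pair $(n_t,x_t)$ follows directly from Lemma \ref{tail}.
\end{rem}

\subsection{The boundary cases}

The next two theorems concern the two restrictions on $\gamma$ in (\ref{drift}).

\begin{thm}\label{thm2}
Let (\ref{A1}), (\ref{A2}) hold with $C_0>2$. Suppose that $n(1-\rho(n,y))\to c$ and $v(n,y)\to v$, where $0<v<2c<\infty$. Put
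\[
\kappa=1+2c/v,\qquad \beta_0=\min(C_0,\kappa)/2 .
\]
Then there is exactly one stationary distribution, and the limit $\theta$ exists. The bound (\ref{est}) holds with $\gamma=1$ for each $\beta\in(1,\beta_0)$, and also for $\beta=\beta_0$ if $\kappa>C_0$.

Suppose in addition that $\inf\lambda>0$, and that $\kappa<C_0$ or $\theta>0$. Then, for every $X$,
\[
\lim_{t\to\infty}\frac{\log\|\mu_t^X-\mu\|}{\log t}=1-\beta_0 ,
\]
and for $\kappa>C_0$ the distance is of exact order $t^{1-C_0/2}$.
\end{thm}

\begin{thm}\label{thm3}
Let (\ref{A1}), (\ref{A2}) hold, $h\equiv C_0/(1+x)$ and $\inf\lambda>0$. If $1-\rho(n,y)\le Cn^{1-C_0}$ for some $C>0$ and all $n\ge1$, $y\ge0$, then there is no stationary distribution.
\end{thm}

\begin{rem}
Let $h\equiv C_0/(1+x)$ and $\lambda=(C_0-1)/(1+cn^{-\gamma})$ for $n\ge1$, with $c>0$ and $0<\gamma\le1$. Here $C_0=1+\Lambda$, and by dominated convergence
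\[
n^\gamma(1-\rho(n,y))=(C_0-1)E_{n,y}\int_0^S\frac{c\,n^\gamma}{n_s^\gamma+c}\,ds\to c .
\]
For $\gamma<1$, a stationary distribution therefore exists if and only if $\gamma<C_0-1$. We are then in the regular case and the limit in (\ref{exact}) is positive, so the exponent of Theorem \ref{thm1} is sharp for each $\gamma$. For $\gamma=1$ and $C_0>2$ one has $v=2(C_0-1)/(C_0-2)$, and Theorem \ref{thm2} applies whenever $2c>v$.
\end{rem}

\section{Auxiliary results}

Below, $C$ and $\delta$ denote positive constants which may change from line to line. They never depend on the initial state or on time. Put $g=1+\gamma$, with $\gamma=1$ in the setting of Theorem \ref{thm2}. Let $\tau=\inf\{t\ge0:n_t=0\}$.

If the system is initially busy, let $T_k$ be the $k$th departure time, $T_0=0$, $S_k=T_k-T_{k-1}$ and $N_k=n_{T_k}$. Then $N_k=N_{k-1}+A_k-1$, where $A_k$ counts the arrivals during the $k$th service. These variables are used only up to $\sigma=\min\{k:N_k=0\}$, and $\tau=T_\sigma$. Lemmas \ref{one}--\ref{lln} do not use (\ref{A2}).

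One service may be constructed as follows. Let $\Pi$ be a Poisson point process of unit rate on $(0,\infty)^2$. Let $\Pi^r(s)$ be the number of its points in $(0,s]\times(0,r]$, and $\Pi(s)=\Pi^\Lambda(s)$. Let $\tilde X$ be the process without departures in which a point $(s,r)$ produces an arrival if $r\le\lambda(\tilde X_{s-})$. Take an independent $\bar S$ with $P(\bar S>u)=(1+u)^{-C_0}$. Since $C_0\log(1+\bar S)$ is standard exponential, we may set
\[
S=\inf\Big\{s:\int_0^sh(\tilde X_r)\,dr\ge C_0\log(1+\bar S)\Big\},\qquad Z=1+\bar S+\Pi(\bar S).
\]
Successive services use independent copies $(\bar S_k,\Pi_k,Z_k)$. The first $k$ copies generate the $\sigma$-field ${\mathcal F}_k$. The first lemma lists what is needed about one service.

\begin{lem}\label{one}
For $u>0$ and $n\ge1$,
\[
P_X(S+A>u)\le C\Big(\frac{1+x}{u}\Big)^{C_0},\qquad P(Z>u)\le Cu^{-C_0},
\]
\begin{equation}\label{pois}
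P\big(Z>1+u,\ \bar S\le u/(2+2\Lambda)\big)\le e^{-\delta u}.
\end{equation}
Under $P_{n,y}$ we have $S\le\bar S$, $1+S+A\le Z$, and
\[
P_{n,y}(A=0)\ge p_0:=Ee^{-\Lambda\bar S}>0,\quad
b(n,y)\le\frac1{C_0-1},\quad \rho(n,y)\le\Lambda b(n,y).
\]
The function $(1+u)^{C_0}P_{n,y}(S>u)$ is non-increasing in $u$.
\end{lem}
{\bf Proof}. By (\ref{A1}), $S\le(1+x)\bar S$ and $A\le\Pi(S)$. For $r=u/(2+2\Lambda)$, Chernoff's bound gives
\[
P(r+\Pi(r)>u)=P(\Pi(r)>\Lambda r+u/2)\le e^{-\delta u}.
\]
The three tail bounds follow by splitting according to whether $(1+x)\bar S$, respectively $\bar S$, exceeds $r$. The other claims follow from $E\bar S=1/(C_0-1)$ and the identities
\[
EA=E\int_0^S\lambda(X_s)\,ds,\qquad P(S>u)=E\exp\Big(-\int_0^uh(\tilde X_s)\,ds\Big).
\]
\hfill$\Box$

\medskip
The second lemma is the main estimate. It controls a busy period with no long service by a moment whose order may exceed $C_0$. Put $\hat N=\max_{0\le k\le\sigma}N_k$ and $\hat Z=\max_{1\le k\le\sigma}Z_k$.

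\begin{lem}\label{lyap}
Suppose that one of the following holds:

(i) the assumptions of Theorem \ref{thm1}, $p>g$, $\varepsilon>0$ and $\varepsilon b<gc$;

(ii) the assumptions of the first part of Theorem \ref{thm2}, $2<p<\kappa$, and $0<\varepsilon<(C_0-1)(2c-(p-1)v)$.

\noindent Let $H=\max(\varepsilon\tau,\hat N^g)$. Then for all $n\ge1$, $y\ge0$, $t>0$ and $0<R\le\infty$,
\begin{equation}\label{sig}
E_{n,y}\sigma\le Cn^g,\qquad P_{n,y}(\hat Z>R)\le Cn^gR^{-C_0},
\end{equation}
\begin{equation}\label{trunc}
P_{n,y}(H>t,\ \hat Z\le R)\le t^{-p/g}\Big((n^g+C)^{p/g}+Cn^gE[Z^p;Z\le R]\Big).
\end{equation}
The constant $C$ may depend on $p$ and $\varepsilon$, but not on $R$.
\end{lem}
{\bf Proof}. {\bf A.} Let $\xi=A-1$ and $\Psi(n,y)=E_{n,y}(n+\xi)^g-n^g$. In case (i) fix $\alpha\in(g,\min(2,C_0))$. Since $0\le(1+u)^g-1-gu\le C|u|^\alpha$ for $u\ge-1$, and $|\xi|\le Z$,
\begin{equation}\label{Psi}
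\Psi(n,y)=\begin{cases}
-gn^\gamma(1-\rho(n,y))+O(n^{g-\alpha})&\text{in case (i)},\\
-2n(1-\rho(n,y))+v(n,y)&\text{in case (ii)}.
\end{cases}
\end{equation}
Thus $\Psi(n,y)+\varepsilon b(n,y)$ has a negative upper limit, and it is bounded when $n$ is bounded. To deal with small $n$, put $w(n)=1-(p_0/2)^n$. As $P_{n,y}(\xi=-1)\ge p_0$,
\begin{equation}\label{w}
E_{n,y}w(n+\xi)-w(n)\le-(p_0/2)^n,\qquad n\ge1 .
\end{equation}
Hence, for a large enough $B$ and any $D\ge1$, the sequence
\[
Y_k=D+N_k^g+Bw(N_k)+\varepsilon T_k
\]
satisfies $E(Y_k-Y_{k-1}\mid{\mathcal F}_{k-1})\le-\delta_0$ on $\{k\le\sigma\}$, with $\delta_0>0$ independent of $D$. This gives the first bound in (\ref{sig}). The second follows from $P(\hat Z>R)\le E\sigma\,P(Z>R)$.

\medskip\noindent{\bf B.} Let $q=p/g>1$. Condition on ${\mathcal F}_{k-1}$, on the event $\{k\le\sigma\}$. In this step the current state is written $(n,0,y)$, and
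\[
Z=Z_k,\quad Y=Y_{k-1},\quad z=Y^{1/g}\ge n,\quad \Delta=Y_k-Y,\quad u=\Delta/Y .
\]
With constants independent of $D$ we have $-Cn^\gamma\le\Delta\le C(n^\gamma Z+Z^g)$, so
\[
-C/z\le u\le C\big(Z/z+(Z/z)^g\big).
\]
Take $D$ so large that $1+qu\ge0$, and let $\phi(u)=(1+u)^q-1-qu\ge0$. If $Z\le z$, then $\phi(u)\le C(Z/z)^2$. If $Z>z$, then $Y^q\phi(u)\le CZ^p$. Therefore
\begin{equation}\label{step}
Y_k^q1(Z\le R)\le Y^q+Y^{q-1}\big\{q\Delta+Y\phi(u)1(Z\le z)\big\}+CZ^p1(Z\le R).
\end{equation}
We claim that the expression in braces has a nonpositive mean if $D$ is large.

In case (i), $Y\phi(u)1(Z\le z)\le Cz^{g-\alpha}Z^\alpha$. The mean is thus at most $-q\delta_0+CD^{1-\alpha/g}$, as required.

In case (ii), $Y\phi(u)1(Z\le z)$ is dominated by the integrable variable $CZ^2$. On $\{Z\le K\}$ with fixed $K$ we have $\Delta=2n\xi+O(1)$, and by Taylor's formula
\[
Y\phi(u)=2q(q-1)\xi^2n^2/z^2+O(1/z).
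\]
So the mean of the braces is at most
\[
q\big(E\Delta+(p-2)v(n,y)n^2/z^2\big)+o(1),\qquad D\to\infty,
\]
uniformly in the state. By (\ref{Psi}), (\ref{w}) and the choice of $\varepsilon$, there is $n_1$, independent of $D$, such that $E\Delta+(p-2)v(n,y)\le-\delta$ for $n\ge n_1$. For $n<n_1$ we use $E\Delta\le-\delta_0$ and $n^2/z^2\le n_1^2/D$. The claim follows.

\medskip\noindent{\bf C.} Let $U_k=Y_k^q1(Z_1,\ldots,Z_k\le R)$, and let $\nu$ be the smaller of $\sigma$ and the first $k$ with $Y_k>t$. Summation of (\ref{step}) and Fatou's lemma give
\[
EU_\nu\le Y_0^q+C\,E\sigma\,E[Z^p;Z\le R].
\]
On the event in (\ref{trunc}) we have $U_\nu>t^q$. Markov's inequality completes the proof.\hfill$\Box$

\begin{lem}\label{tail}
In the setting of Theorem \ref{thm1} let $\beta=C_0/g$. In the setting of Theorem \ref{thm2} let $1<\beta\le C_0/2$ and $\beta<\kappa/2$. Then for $t>0$,
\[
P_{n,y}(\tau+\hat N^g>t)\le C(n^g/t)^\beta,\qquad P_X(\tau>t)\le C(L(X)^g/t)^\beta .
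\]
\end{lem}
{\bf Proof}. Suppose first that $g\beta=C_0$. Then Lemma \ref{lyap} applies with some $p>C_0$, and
\begin{equation}\label{mom}
E[Z^p;Z\le R]\le CR^{p-C_0}.
\end{equation}
With $R=t^{1/g}$, the bounds (\ref{sig}) and (\ref{trunc}) yield
\begin{equation}\label{fine}
P_{n,y}(\tau+\hat N^g>t)\le C\min\{1,(n/R)^p\}+Cn^gR^{-C_0}.
\end{equation}
This is at most $C(n/R)^{C_0}$, which is the first claim.

Now take any $X$ with $n\ge1$, and write $L=L(X)$. By Lemma \ref{one}, $P_X(N_1>u)\le C(L/u)^{C_0}$. Since $g<C_0<p$, it follows that
\[
E_X\min\{1,(N_1/R)^p\}\le C(L/R)^{C_0},\qquad E_XN_1^g\le CL^g .
\]
Applying (\ref{fine}) at time $T_1$, we get $P_X(\tau-T_1>t)\le C(L/R)^{C_0}$. Also, $P_X(T_1>t)\le C\min\{1,(L/t)^{C_0}\}\le C(L/t)^\beta$. This proves the second claim.

If $g\beta<C_0$, use (\ref{trunc}) with $p=g\beta$ and $R=\infty$, and argue in the same way with $E_XN_1^p\le CL^p$.\hfill$\Box$

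\medskip
The next lemma gives the time needed to clear a long queue.

\begin{lem}\label{lln}
In the setting of Theorem \ref{thm1} let $d=b/(gc)$. Then $P_{n,y}(\tau>d'n^g)\to0$ as $n\to\infty$ for each $d'>d$. In the regular case $\tau/n^g\to d$ in $P_{n,y}$-probability. In the setting of Theorem \ref{thm2}, $P_{n,y}(\tau>\delta n^2)\ge\delta$ for some $\delta>0$, all large $n$ and all $y$.
\end{lem}
{\bf Proof}. {\bf A.} Choose $\varepsilon$ with $\varepsilon d<1<\varepsilon d'$. Apply (\ref{sig}), (\ref{trunc}) and (\ref{mom}) with $p>C_0$, $R=n$ and $t=\varepsilon d'n^g$. Since $g<C_0$,
\[
\limsup_{n\to\infty}P_{n,y}(\tau>d'n^g)\le(\varepsilon d')^{-p/g}.
\]
Letting $p\to\infty$ proves the first claim.

\medskip\noindent{\bf B.} Let $\varepsilon'>0$ satisfy $\liminf(\Psi(n,y)+\varepsilon'b(n,y))>0$. In the regular case we may assume $d>0$, and any $\varepsilon'>1/d$ will do. In the setting of Theorem \ref{thm2} any large $\varepsilon'$ will do, because $\Lambda b(n,y)\ge\rho(n,y)\to1$.

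By (\ref{w}), for large $B$ the sequence $N_k^g-Bw(N_k)+\varepsilon'T_k$, stopped at $\sigma$, is a submartingale. By Lemma \ref{tail} it has an integrable majorant. Hence $\varepsilon'E_{n,y}\tau\ge n^g-B$. The same lemma shows that the variables $\tau/n^g$ are uniformly integrable. These two facts prove the last claim.

In the regular case we obtain $\liminf E_{n,y}\tau/n^g\ge d$, while $E_{n,y}(\tau/n^g-d)^+\to0$ by step A and uniform integrability. So $E_{n,y}|\tau/n^g-d|\to0$.\hfill$\Box$

\medskip
The last lemma reduces the distance to stationarity to the tail of one cycle. An arrival to the empty system is called a {\em regeneration}; it takes the process to the state $(1,0,0)$. Write $P_*$, $E_*$, $\mu_t^*$ for this initial state. Let $\zeta>0$ be the first regeneration time, and put
\[
\bar F(t)=P_*(\zeta>t),\qquad M=E_*\zeta,\qquad Q(t)=\frac1M\int_t^\infty\bar F(s)\,ds .
\]

\begin{lem}\label{ren}
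Instead of (\ref{A2}), assume only that $\lambda(0,0,\cdot)\le\lambda_+$ and that this function is bounded away from zero on bounded intervals. Suppose that, for some $\beta>1$ and some finite function $W\ge1$,
\[
P_X(\zeta>t)\le W(X)^\beta(1+t)^{-\beta},\qquad X\in{\mathcal X},\ t\ge0 .
\]
Then the only stationary distribution is
\begin{equation}\label{cycle}
\mu(\cdot)=\frac1ME_*\int_0^\zeta1(X_s\in\cdot)\,ds,
\end{equation}
and
\begin{equation}\label{expan}
\Big|\,\|\mu_t^X-\mu\|-2Q(t)\Big|\le C\,\frac{W(X)^\beta+(1+t)^{1/\beta}}{(1+t)^\beta}.
\end{equation}
In particular, $\|\mu_t^X-\mu\|\le C(W(X)/(1+t))^{\beta-1}$. The constants depend only on $\beta$, $W(1,0,0)$ and the bounds on $\lambda(0,0,\cdot)$.
\end{lem}
{\bf Proof}. {\bf A.} Under $P_*$, let $\chi_u$ be the time from $u$ to the next regeneration. The mean number of regenerations in a unit interval is at most $1+\lambda_+$, counting time zero as one of them. Decomposing over the last regeneration in $[0,u]$, we get
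\[
P_*(\chi_u>r)\le C\sum_{0\le j\le u}(1+j+r)^{-\beta}.
\]
Consequently, for some $K$ and all $u$,
\begin{equation}\label{over}
P_*(\chi_u>r)\le\frac{C(1+u)}{(1+r)^{\beta}},\qquad
E_*\chi_u\le \frac u4+C,\qquad P_*(\chi_u>K)\le\frac14 .
\end{equation}
Let $u\ge2K$. With probability at least $1/2$, both $(u-2K,u-K]$ and $(u-K,u]$ contain a regeneration. In that case the first busy period begun after $u-2K$ ends before $u$. The Markov property at the end of this busy period gives
\[
P_*(n_u=0,\ y_u\le2K)\ge e^{-2K\lambda_+}/2 .
\]
Hence, for some $\delta_1\in(0,1)$ and all $u\ge2K$, the law of $\chi_u$ dominates $\delta_1$ times the uniform law on $[0,1]$.

\medskip\noindent{\bf B.} Start two copies of the process from $(1,0,0)$ at times $t_0=0$ and $t_0'=s\in(0,1]$. Suppose they have been constructed up to regeneration times $t_k\ne t_k'$. Put $r_k=\max(t_k,t_k')+2K$, and continue the copies until their first regenerations $t_{k+1}$, $t_{k+1}'$ after $r_k$. By step A, these two pieces of trajectory can be coupled so that $t_{k+1}=t_{k+1}'$ with conditional probability at least $\delta_1$. Let $\nu$ be the first $k$ with $t_k=t_k'$. After $t_\nu$ the copies move together.

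Put $J_0=s$ and $J_{k+1}=\max(t_{k+1},t_{k+1}')-r_k$. Then $|t_k-t_k'|\le J_k$ and $t_\nu=s+\sum_{k=1}^\nu(2K+J_k)$. On $\{\nu>k\}$, conditionally on the first $k$ stages, (\ref{over}) gives
\[
EJ_{k+1}\le J_k/2+C,\qquad P(2K+J_{k+1}>r)\le C(1+J_k)r^{-\beta}.
\]
The numbers $e_k=E[1+J_k;\nu>k]$ thus satisfy $e_{k+1}\le e_k/2+C(1-\delta_1)^k$, so they decay geometrically. Since $\sum_{k\ge1}1/(2k^2)<1$,
\[
P(t_\nu>1+t)\le\sum_{k\ge1}P\Big(\nu\ge k,\ 2K+J_k>\frac t{2k^2}\Big)
\le \frac{C}{t^{\beta}}\sum_{k\ge1}k^{2\beta}e_{k-1}\le \frac{C}{t^{\beta}}.
\]
Therefore $\|\mu_t^*-\mu_{t-s}^*\|\le C(1+t)^{-\beta}$ for $0\le s\le\min(1,t)$. By summation,
\begin{equation}\label{shift}
\|\mu_t^*-\mu_{t-s}^*\|\le
\begin{cases}C(1+s)(1+t)^{-\beta},&0\le s\le t/2,\\
C(1+t-s)^{1-\beta},&0\le s\le t.\end{cases}
\end{equation}

\medskip\noindent{\bf C.} By (\ref{shift}), $\mu_t^*$ converges in norm to a probability measure $\mu$, which is necessarily stationary, and $\|\mu_t^*-\mu\|\le C(1+t)^{1-\beta}$. Conditioning on $\zeta$, we also find
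\begin{equation}\label{init}
\|\mu_t^X-\mu_t^*\|\le \frac{C(1+E_X\zeta)}{(1+t)^{\beta}}+2P_X(\zeta>t/2)\le \frac{CW(X)^\beta}{(1+t)^{\beta}}.
\end{equation}
So $\mu_t^X\to\mu$ for every $X$, and $\mu$ is unique. These two bounds and the inequality $\min(1,u^\beta)\le u^{\beta-1}$ give the last estimate of the lemma. The law of large numbers for the independent cycles gives (\ref{cycle}). By (\ref{cycle}) and the Markov property, $P_\mu(\zeta>t)=Q(t)$. Note also that $M\ge1/\lambda_+$.

\medskip\noindent{\bf D.} Let $\pi_t=P_\mu(X_t\in\cdot\,,\ \zeta>t)$, a measure of mass $Q(t)$. By stationarity,
\[
\mu-\mu_t^*=\big(\pi_t-Q(t)\mu\big)+Q(t)(\mu-\mu_t^*)
+\frac1M\int_0^t(\mu_{t-s}^*-\mu_t^*)\bar F(s)\,ds .
\]
The second term has norm at most $C(1+t)^{2-2\beta}$. Splitting the integral at $t/2$ and using (\ref{shift}), we bound the norm of the third by $C(1+t)^{-\beta}\int_0^t(1+s)^{1-\beta}ds$. Since $2-\beta\le1/\beta$, both bounds are at most $C(1+t)^{1/\beta-\beta}$.

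The first term has total mass zero and norm at most $2Q(t)$. For a lower bound, put $r=(1+t)^{1/\beta}$ and $\Gamma=\{X:P_X(\zeta\le r)\ge1/2\}$. Then
\[
\mu(\Gamma^c)\le2Q(r),\qquad
\pi_t(\Gamma)\le2P_\mu(t<\zeta\le t+r)\le Cr(1+t)^{-\beta}.
\]
As $Q(t)Q(r)\le C(1+t)^{1/\beta-\beta}$, it follows that
\[
\|\pi_t-Q(t)\mu\|\ge2\big(Q(t)\mu(\Gamma)-\pi_t(\Gamma)\big)\ge2Q(t)-C(1+t)^{1/\beta-\beta}.
\]
Together with (\ref{init}), this proves (\ref{expan}).

If the intensities do not depend on $y$, then neither does the set $\Gamma$. Since projection does not increase the norm, (\ref{expan}) then also holds for the law of $(n_t,x_t)$.\hfill$\Box$

\section{Proof of Theorem \ref{thm1}}

\noindent{\bf I.} By (\ref{A2}), $P_X(\zeta-\tau>t)\le e^{-\lambda_-t}$. So Lemma \ref{tail} allows us to apply Lemma \ref{ren} with $W=CL^g$. This gives existence, uniqueness and (\ref{est}).

\medskip\noindent{\bf II.} Put $\Phi_k(u)=P_*(\sigma\ge k,\ S_k>u)$ and $\Phi=\sum_{k\ge1}\Phi_k$. By Lemma \ref{one}, $(1+u)^{C_0}\Phi_k(u)$ is at most $P_*(\sigma\ge k)$ and decreases to a limit $f_k$. Since $E_*\sigma<\infty$,
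\[
(1+u)^{C_0}\Phi(u)\downarrow f:=\sum_{k\ge1}f_k .
\]
By (\ref{cycle}), $\mu(x>u)=M^{-1}\int_u^\infty\Phi(s)\,ds$. Hence $\theta$ exists, and
\begin{equation}\label{theta}
\theta=\frac f{M(C_0-1)}\le\frac1M\int_0^\infty\Phi(s)\,ds=\mu(n\ge1).
\end{equation}
If $h\equiv C_0/(1+x)$, then $(1+u)^{C_0}\Phi(u)$ is constant and equality holds.

\medskip\noindent{\bf III.} We next find the effect of one long service. Fix $k$ with $P_*(\sigma\ge k)>0$, and let $G_u=\{\sigma\ge k,\ \bar S_k>u\}$. Denote by $O_P(1)$ any nonnegative variable whose laws under $P_*(\cdot\mid G_u)$, $u\ge0$, form a tight family. The conditional law of $(N_{k-1},T_{k-1},\Pi_k)$ does not depend on $u$, so any finite nonnegative function of this triple is $O_P(1)$. We claim that
\begin{align}
\tau&\le a''S_k^g+O_P(1)&&\text{for every } a''>a,\label{up}\\
\tau&\ge a''S_k^g-O_P(1)&&\text{for every } a''<a,\text{ in the regular case}.\label{low}
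\end{align}

Let $\ell'>\ell''>\ell$, and choose $K$ such that $\lambda\le\ell''$ when $n,x\ge K$. During the $k$th service, at most $K$ arrivals occur while $n<K$, and at most $\Pi_k(K)$ while $x<K$. Since $\sup_s(\Pi_k^{\ell''}(s)-\ell's)<\infty$ a.s.,
\[
N_k\le N_{k-1}+K+\Pi_k(K)+\Pi_k^{\ell''}(S_k)\le\ell'S_k+O_P(1).
\]
For $d'>d$, the laws of $(\tau-d'n^g)^+$ under all the measures $P_{n,y}$ form a tight family. This follows from Lemma \ref{lln} for large $n$ and from Lemma \ref{tail} for bounded $n$. As $G_u\in{\mathcal F}_k$, the Markov property gives
\[
\tau\le S_k+d'N_k^g+O_P(1)\le S_k+d'\big(\ell'S_k+O_P(1)\big)^g+O_P(1).
\]
For any $\eta>0$ and $r,r'\ge0$ we have $(r+r')^g\le(1+\eta)r^g+C_\eta (r')^g$. If $g>1$, we also have $r\le\eta r^g+C_\eta$. Since $a=1(\gamma=0)+d\ell^g$, (\ref{up}) follows.

In the regular case let $0<\ell'<\ell''<\ell$, and choose $K$ such that $\lambda\ge\ell''$ when $n,x\ge K$. Let $s_0$ be the first $s\ge K$ with $\Pi_k^{\inf\lambda}(s)\ge K$. Once the $k$th service has lasted for time $s_0$, both $n$ and $x$ are at least $K$. Thus
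\[
N_k\ge A_k\ge\Pi_k^{\ell''}(S_k)-\Pi_k(s_0)\ge\ell'S_k-O_P(1).
\]
By Lemma \ref{lln}, the laws of $(d'n^g-\tau)^+$ under $P_{n,y}$ are tight for $0<d'<d$, and trivially so for $d'=0$. Hence $\tau\ge S_k+d'N_k^g-O_P(1)$, and (\ref{low}) follows in the same way.

\medskip\noindent{\bf IVa.} Let us prove that
\begin{equation}\label{bp}
\limsup_{t\to\infty}t^\beta P_*(\tau>t)\le fa^\beta .
\end{equation}
Fix $a'>a''>a$, $\eta>0$ and $p>C_0$. Put $R=t^{1/g}$, so that $R^{-C_0}=t^{-\beta}$. The event $\{\tau>t\}$ is covered by
\[
{\mathcal A}=\{\tau>t,\ \hat Z\le\eta R\},\qquad
{\mathcal B}=\{a'S_k^g>t\text{ for some }k\le\sigma\},
\]
\[
{\mathcal C}_k=\{\sigma\ge k,\ Z_k>\eta R,\ a'S_k^g\le t<\tau\},\qquad k\ge1 .
\]
By (\ref{trunc}) and (\ref{mom}), $P_*({\mathcal A})\le C(R^{-p}+\eta^{p-C_0}t^{-\beta})$, with $C$ independent of $\eta$. By step II,
\[
P_*({\mathcal B})\le\Phi\big((t/a')^{1/g}\big)=(f+o(1))(a'/t)^\beta .
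\]
Fix $k$ and put $u=(\eta R-1)/(2+2\Lambda)$. By (\ref{pois}), $P_*({\mathcal C}_k\setminus G_u)=o(t^{-\beta})$. On ${\mathcal C}_k$ we have $\tau-a''S_k^g>(1-a''/a')t$, so $P_*({\mathcal C}_k\mid G_u)\to0$ by (\ref{up}). Since $P_*(G_u)=O(t^{-\beta})$, we conclude that $t^\beta P_*({\mathcal C}_k)\to0$.

Moreover, $t^\beta P_*({\mathcal C}_k)\le C\eta^{-C_0}P_*(\sigma\ge k)$, which is summable in $k$. By dominated convergence, $t^\beta\sum_kP_*({\mathcal C}_k)\to0$. Letting $\eta\downarrow0$ and $a'\downarrow a$ gives (\ref{bp}).

\medskip\noindent{\bf IVb.} In the regular case we need the opposite bound, for which we may assume $a>0$. Fix $0<a'<a''<a$ and put $u=(t/a')^{1/g}$. On the event $\{\sigma\ge k,\ S_k>u,\ \tau\le t\}\subset G_u$ we have $a''S_k^g-\tau>(a''/a'-1)t$. By (\ref{low}), this event has probability $o(t^{-\beta})$. For $j\ne k$ we have $P(\bar S_j>u,\ \bar S_k>u)=O(t^{-2\beta})$. So, for each fixed $K$, Bonferroni's inequality gives
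\[
P_*(\tau>t)\ge\sum_{k\le K}\Phi_k(u)-o(t^{-\beta})
=\Big(\sum_{k\le K}f_k+o(1)\Big)(a'/t)^\beta .
\]
Letting $K\to\infty$ and $a'\uparrow a$, we obtain $t^\beta P_*(\tau>t)\to fa^\beta$.

\medskip\noindent{\bf V.} The idle period does not affect these asymptotics, because
\[
P_*(\tau>t)\le\bar F(t)\le P_*(\tau>t-\sqrt t)+e^{-\lambda_-\sqrt t}.
\]
Integration and (\ref{theta}) give
\[
\limsup_{t\to\infty}t^{\beta-1}Q(t)\le\frac{fa^\beta}{M(\beta-1)}=\theta\,\frac{C_0-1}{\beta-1}\,a^\beta,
\]
with convergence to this value in the regular case. The error in (\ref{expan}) is $o(t^{1-\beta})$, so Theorem \ref{thm1} follows.\hfill$\Box$

\section{Proof of Corollaries \ref{cor1} and \ref{cor2}}

\noindent{\bf Corollary \ref{cor1}.} By Lemma \ref{one}, $\rho(n,y)\le\varrho:=\Lambda/(C_0-1)<1$ for all $n$ and $y$. Theorem \ref{thm1} applies with
\[
\gamma=0,\quad c=1-\varrho,\quad b=\frac1{C_0-1},\quad \ell=\Lambda,\quad a=\frac1{1-\varrho}.
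\]
In Lemma \ref{lyap} we may take $B=0$, $\varepsilon=c/(2b)$ and $\delta_0=c/2$. The constants of Lemmas \ref{one}--\ref{tail} then depend only on $C_0$ and $\Lambda$. Lemma \ref{ren} gives (\ref{est0}) with the stated dependence of $C$.

Next, $-1=E_*\sum_{k\le\sigma}(A_k-1)\le-(1-\varrho)E_*\sigma$. Hence
\[
E_*\tau\le\frac{E_*\sigma}{C_0-1}\le\frac1{C_0-1-\Lambda}.
\]
Since $E_*(\zeta-\tau)\ge1/\lambda_+$,
\[
\theta\le\mu(n\ge1)=\frac{E_*\tau}{E_*\zeta}\le\frac{\lambda_+}{\lambda_++C_0-1-\Lambda}.
\]
Now (\ref{exact}) gives (\ref{const}). The system (\ref{extr}) belongs to the regular case, and for it all these inequalities are equalities.\hfill$\Box$

\medskip\noindent{\bf Corollary \ref{cor2}.} We have $y_\tau\le y+\tau$. Constructing the idle period in the same way as a service, we get $\zeta-\tau\le(1+y+\tau)\bar S'$, where $\bar S'$ is independent of $\tau$ and $P(\bar S'>u)=(1+u)^{-C_0'}$. Thus
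\[
1+\zeta\le(L(X)+y)\,U\,(1+\bar S'),\qquad U:=\frac{1+y+\tau}{L(X)+y}.
\]
By Lemma \ref{tail}, $P_X(U>u)\le Cu^{-C_0}$. So both independent factors $U$ and $1+\bar S'$ have tails at most $Cu^{-\beta}$, and one of them has a moment of order $\beta$ bounded uniformly in $X$. Conditioning on that factor shows that the product has tail at most $Cu^{-\beta}$. Lemma \ref{ren} applies with $W(X)=C(L(X)+y)$.\hfill$\Box$

\section{Proof of Theorem \ref{thm2}}

\noindent{\bf I.} Steps I and II of Section 4 apply without change for every $\beta$ allowed in Lemma \ref{tail}. This proves the first part. From now on let $\lambda_*:=\inf\lambda>0$.

\medskip\noindent{\bf II.} We show that, for all large $r$,
\begin{equation}\label{reach}
P_*(\hat N\ge r)\ge\delta r^{-p},
\end{equation}
with $p=C_0$ if $\theta>0$, and with any $p\in(\kappa,C_0)$ if $\kappa<C_0$.

If $\theta>0$, then $f_k>0$ for some $k$, by (\ref{theta}). Put $u=2r/\lambda_*$. On $\{\sigma\ge k,\ S_k>u\}$ we have $N_k\ge\Pi_k^{\lambda_*}(u)$. Hence $P_*(\hat N\ge r)\ge\Phi_k(u)-e^{-\delta r}$, which gives (\ref{reach}).

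Now let $\kappa<p<C_0$. Since $p>2$ and $\xi\ge-1$, Taylor's formula gives
\[
E_{n,y}(n+\xi)^p-n^p\ge pn^{p-2}\Big(-n(1-\rho(n,y))+\frac{p-1}2\Big(1-\frac1n\Big)^{p-2}v(n,y)\Big).
\]
The right-hand side is nonnegative for all $n$ greater than some $n_1$. Fix $n>n_1$ with $P_*(N_1=n)>0$. Such an $n$ exists because $\lambda_*>0$ and $h$ is locally bounded.

For $r>n$, stop the sequence $N_k^p$ when $N_k\le n_1$ or $N_k\ge r$. Under $P_{n,y}$ this is a submartingale bounded by $(r+\hat Z)^p$, and $E\hat Z^p\le E\sigma\,EZ^p<\infty$. Therefore
\[
n^p\le n_1^p+(2r)^pP_{n,y}(\hat N\ge r)+2^pE_{n,y}\sigma\;E[Z^p;Z>r].
\]
The last term tends to zero as $r\to\infty$, uniformly in $y$. The Markov property at $T_1$ now gives (\ref{reach}).

\medskip\noindent{\bf III.} Apply the last claim of Lemma \ref{lln} at the first $k$ with $N_k\ge r$, where $r$ is a large multiple of $\sqrt t$. With (\ref{reach}), this gives $\bar F(t)\ge\delta t^{-p/2}$, and so $Q(t)\ge\delta t^{1-p/2}$ for large $t$.

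Under our assumptions, $p/2$ can be taken equal to $\beta_0$ if $\kappa\ge C_0$, and arbitrarily close to $\beta_0$ if $\kappa<C_0$. Choose $p/2$ and $\beta\in(1,\beta_0)$ so close to $\beta_0$ that $1/\beta-\beta<1-p/2$. Then (\ref{expan}) gives $\|\mu_t^X-\mu\|\ge\delta t^{1-p/2}$ for large $t$. Together with the upper bounds of step I, this proves the theorem.\hfill$\Box$

\section{Proof of Theorem \ref{thm3}}

Suppose that $\mu$ is stationary. From any state, the system is empty at time 1 with positive probability, so $\mu(n=0)>0$. Under $P_\mu$, busy periods begin at a rate of at least $\lambda_-\mu(n=0)$. Decomposing over the beginning of the busy period which covers $t$, we get
\[
1\ge\lambda_-\,\mu(n=0)\int_0^tP_*(\tau>s)\,ds\qquad\text{for all }t .
\]
Thus $E_*\tau<\infty$. Here $S_k=\bar S_k$, so Wald's identity gives $E_*\sigma<\infty$.

For an integer $r\ge1$ put $\psi(n)=(n-r)^+$. Since $\psi(0)=\psi(1)=0$,
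\[
0=E_*\sum_{k\le\sigma}\big(\psi(N_k)-\psi(N_{k-1})\big).
\]
The sum of the absolute values of the terms is at most $\sum_{k\le\sigma}Z_k$, which is integrable. The terms with $N_{k-1}\le r$ are nonnegative. By Jensen's inequality, the first of them has mean
\[
E_*(A-r)^+\ge E(\bar S\inf\lambda-r)^+\ge\delta r^{1-C_0}.
\]
A term with $N_{k-1}>r$ equals $A_k-1$, and its conditional mean is at least $-Cr^{1-C_0}$. Hence
\[
\delta\le C\,E_*\sum_{k\le\sigma}1(N_{k-1}>r).
\]
Since $E_*\sigma<\infty$, the right-hand side tends to zero as $r\to\infty$. This is a contradiction.\hfill$\Box$

\end{document}
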